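\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\theoremstyle{remark}
\newtheorem{Rem}[Thm]{Remark}
\numberwithin{equation}{section}

\def\RR{\mathbb{R}}
\def\QQ{\mathbb{Q}}
\def\ZZ{\mathbb{Z}}
\def\bigO{\mathcal{O}}
\def\um{\underline{\mu}}
\def\eps{\varepsilon}

\title[Turning the cake around]{Turning the cake around:\\
symmetric and neutral division algorithms exist exactly for an odd number of players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ch\`eze's symmetric cake cutting algorithms remove the influence of the order of the players by favouring the left end of the cake. We ask whether both influences can be removed. Call an algorithm \emph{neutral} if no homeomorphism of the cake, increasing or decreasing, changes the values that the players obtain. We consider deterministic algorithms in the Robertson-Webb model which share the whole cake among $n\geq 2$ players whose measures have full support.

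For odd $n$ we give a symmetric, neutral and envy-free algorithm. It uses $\bigO(n)$ times as many queries as an ordinary envy-free algorithm, whereas Ch\`eze's construction loses a factor $n!$ for symmetry alone. For even $n$, no algorithm is symmetric and neutral, even with no fairness requirement and no bound on the number of queries. For fixed even $n$, symmetry together with neutrality up to $\eps$ takes $\Theta(\log(1/\eps))$ queries. A symmetric, neutral and proportional algorithm with connected pieces exists if and only if $n=3$. Finally, on a circular cake, an algorithm whose values are invariant under rotations always gives everything to a single player.
\end{abstract}

\maketitle

\section*{Introduction}

A heterogeneous good, the cake $X=[0,1]$, has to be shared among $n\geq2$ players. The preferences of player $i$ are given by a non-atomic probability measure $\mu_i$, and the list $\um=[\mu_1,\ldots,\mu_n]$ is called a \emph{profile}. We assume throughout that the measures have \emph{full support}, so that $F_i(x)=\mu_i([0,x])$ is an increasing homeomorphism of $X$. A \emph{division} is a partition $X=X_1\sqcup\ldots\sqcup X_n$ of the whole cake into finite unions of intervals, finite sets of points being ignored. It is \emph{proportional} if $\mu_i(X_i)\geq 1/n$ for all $i$, and \emph{envy-free} if $\mu_i(X_i)\geq\mu_i(X_j)$ for all $i,j$.

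In the Robertson-Webb model \cite{RW,WS}, a mediator learns about the profile through two queries:
\begin{enumerate}
\item $eval_i(x,y)$, whose answer is $\mu_i([x,y])$;
\item $cut_i(x,a)$, whose answer is the point $y$ with $\mu_i([x,y])=a$, or $1$ if there is none.
\end{enumerate}
Full support makes the second answer unique. For us, an \emph{algorithm} is deterministic, stops on every profile after finitely many queries, and returns a division. Only the queries are counted, and the mediator may compute arbitrary functions of the answers.

Envy-free algorithms exist for every $n$ by Brams and Taylor \cite{BT}, and bounded ones by Aziz and Mackenzie \cite{AM}. We fix a bounded one and write $T(n)$ for its worst-case number of queries. By a recent preprint of Aziz \cite{Aziz}, one can take $T(n)=\bigO(n^6\log n)$.

An envy-free algorithm can still favour some roles: in Cut and Choose it is better to choose. Manabe and Okamoto \cite{MO} therefore asked for algorithms in which the value obtained by a player does not depend on his or her place in the list. Ch\`eze \cite{Cheze} calls them \emph{symmetric}. He constructed a symmetric envy-free algorithm with $n!\,T(n)$ queries, and asked whether the factor $n!$ can be reduced. He also gave a symmetric proportional algorithm, which Aigner-Horev and Segal-Halevi \cite{AS} turned into a polynomial-time one.

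To decide between several candidate partitions, Ch\`eze's algorithms prefer cuts which lie further to the left. This has a price. Take two players with densities $1$ and $2x$, and apply his construction to Cut and Choose. The candidate cuts are $1/2$ and $1/\sqrt2$. The first one is selected, and the players obtain the values $1/2$ and $3/4$. Had the cake been put on the table the other way round, the second one would have been selected, and the values would have been $1/\sqrt2$ and $1/2$. The players no longer care who comes first, but they now care which end of the cake does. We ask whether this can be avoided.

Given an algorithm, let $u_i(\um)=\mu_i(X_i)$ be the value obtained by the $i$-th player. For a permutation $\sigma\in\mathfrak S_n$ set $\um^\sigma=[\mu_{\sigma(1)},\ldots,\mu_{\sigma(n)}]$. For a homeomorphism $h$ of $X$, let $h_*\um$ be the list of the image measures $h_*\mu_i(A)=\mu_i(h^{-1}(A))$. It describes the same players and the same cake in another coordinate.

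\begin{Def}
An algorithm is \emph{symmetric} if $u_i(\um^\sigma)=u_{\sigma(i)}(\um)$ for all $\um$, $i$ and $\sigma\in\mathfrak S_n$. It is \emph{neutral} if $u_i(h_*\um)=u_i(\um)$ for all $\um$, $i$ and all homeomorphisms $h$ of $X$.
\end{Def}

Invariance under \emph{increasing} homeomorphisms is a familiar property. Call an algorithm \emph{ruler-free} if every point in its queries and in its output is $0$, $1$ or the answer to an earlier cut query, and if the only operation it performs on points is to compare them. Cut and Choose, the last diminisher, Even-Paz and Selfridge-Conway are all ruler-free. When $h$ is increasing, the run of a ruler-free algorithm on $h_*\um$ is the image under $h$ of its run on $\um$. For these algorithms, neutrality thus only means that the reflection $\rho(x)=1-x$ leaves the values unchanged.

The answer to our question depends on the parity of $n$.

\begin{Thm}\label{thm:main}
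If $n$ is odd, there is a ruler-free, symmetric, neutral and envy-free algorithm using $\bigO(nT(n))$ queries. If $n$ is even, no algorithm is both symmetric and neutral.
\end{Thm}

The negative part assumes no fairness property and no bound on the number of queries, and it is not limited to ruler-free algorithms. On the way to the positive part we obtain, for \emph{every} $n$, a symmetric envy-free algorithm with $nT(n)$ queries (Proposition~\ref{prop:sym}). This answers Ch\`eze's question on the factor $n!$. With \cite{Aziz}, both bounds become $\bigO(n^7\log n)$.

In fact we determine exactly how much symmetry is compatible with neutrality. For a subgroup $G$ of $\mathfrak S_n$, call an algorithm \emph{$G$-symmetric} if it satisfies the symmetry condition for all $\sigma\in G$.

\begin{Thm}\label{thm:group}
If every element of $G$ has a cycle of odd length, fixed points included, then there is a ruler-free, $G$-symmetric, neutral and envy-free algorithm using $\bigO(nT(n))$ queries. Otherwise no algorithm is both $G$-symmetric and neutral.
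\end{Thm}

Theorem~\ref{thm:main} is the case $G=\mathfrak S_n$. For even $n$ one can also keep full symmetry and relax neutrality. Call an algorithm \emph{$\eps$-neutral} if $|u_i(h_*\um)-u_i(\um)|\leq\eps$ for all $\um$, $i$ and $h$.

\begin{Thm}\label{thm:approx}
Let $n$ be even and $0<\eps<1$. There is a symmetric, $\eps$-neutral and envy-free algorithm using $\bigO\big(nT(n)+n\log(1/\eps)\big)$ queries. Every symmetric and $\eps$-neutral algorithm uses at least $\frac1{28}\log_2\frac{2}{n\eps}$ queries in the worst case.
\end{Thm}

In the last two results, invariance under isometries is already enough to create an obstruction.

\begin{Thm}\label{thm:connected}
A symmetric, neutral and proportional algorithm which gives an interval to each player exists if and only if $n=3$. For odd $n\geq5$ there is none even if neutrality is required only for the reflection $\rho$.
\end{Thm}

\begin{Thm}\label{thm:pie}
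Identify $0$ and $1$, so that the cake becomes the pie $\RR/\ZZ$. If the values given by an algorithm are invariant under all rotations of the pie, then on every profile it gives the whole pie to a single player.
\end{Thm}

To our knowledge, neutrality has not been studied in the Robertson-Webb model, but several earlier results are related to it. The word comes from voting theory, where the compatibility of anonymity and neutrality depends on the arithmetic of the number of voters, see Moulin \cite{Moulin}. There the desired rule may fail to exist. Here it always exists (Remark~\ref{rem:rule}) and may fail to be computable. The condition on $G$ in Theorem~\ref{thm:group} is the one met by Isbell \cite{Isbell} in his study of homogeneous games, and we borrow his choice of coalitions. In cake cutting, Bei, Huzhang and Suksompong \cite{BHS} consider anonymity and a different invariance, position obliviousness, for directly revealed piecewise uniform valuations. Their impossibility results rest on truthfulness, which plays no role here.

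Our negative results use adversaries which give generic answers. This is the usual way to show that exact equalities cannot be reached, see \cite{RW,SN}. In particular, Procaccia and Wang \cite{PW} proved that no algorithm always gives the same value to all the players, and that doing so up to $\eps$ needs $\Omega(\log(1/\eps)/\log\log(1/\eps))$ queries. These statements do not imply ours. Symmetry and neutrality force equal values only on very special profiles, and our adversaries have to stay among them. For an impossibility of another kind on pies, see \cite{JJSY}.

\subsection*{Structure of the paper}
Section~\ref{sec:algo} contains the algorithms of Theorems~\ref{thm:main}, \ref{thm:group} and~\ref{thm:approx}, and Section~\ref{sec:even} the corresponding negative results. Connected pieces and pies are treated in Section~\ref{sec:other}. Section~\ref{sec:conclusion} lists some open questions.

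\section{A symmetric, neutral and envy-free algorithm}\label{sec:algo}

\subsection{Removing the ruler}

Let $P\subset X$ be a finite set containing $0$ and $1$. Its \emph{cells} are the intervals between consecutive points of $P$. The \emph{rounding} of a division $(X_j)$ along $P$ is the division $(\overline X_j)$ which gives each cell $[p,q]$ entirely to the owner of the points just to the right of $p$.

\begin{Lem}\label{lem:round}
Suppose that an algorithm returns $(X_j)$ on $\um$, and that $P$ contains all the points occurring in the queries and answers of this run. For every $\eta>0$ there is an increasing homeomorphism $h$ such that the algorithm has the same queries, answers and output on $h_*\um$ as on $\um$, and
$$|h_*\mu_i(X_j)-\mu_i(\overline X_j)|\leq\eta\quad\text{for all } i,j.$$
\end{Lem}

\begin{proof}
If $h$ fixes every point of $P$, the distribution functions of $\mu_i$ and $h_*\mu_i$ agree on $P$. They are strictly increasing, so all the answers are the same. In each cell $[p,q]$ choose $y\in(p,q)$ such that $(p,y)$ has a single owner. The sets $h^{-1}(X_j)$ and $\overline X_j$ coincide outside the intervals $[h^{-1}(y),q]$. It suffices to take $h^{-1}(y)$ close enough to $q$ in each cell.
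\end{proof}

\begin{Lem}\label{lem:ruler}
There is a ruler-free envy-free algorithm using at most $3T(n)$ queries.
\end{Lem}

\begin{proof}
Let $f$ be envy-free with at most $T(n)$ queries. Round its output along the set formed by $0$, $1$ and the points of its queries and answers. By Lemma~\ref{lem:round}, $\mu_i(\overline X_i)\geq\mu_i(\overline X_j)-2\eta$ for every $\eta>0$, so the rounded division is envy-free. We may thus assume that $f$ outputs only such points.

Now use $F_1$ as a coordinate, that is, run $f$ on $(F_1)_*\um$. A point $y$ of this run is a number, and it stands for the point $\hat y=cut_1(0,y)$ of the actual cake. The query $eval_i(y,z)$ is answered by $eval_i(\hat y,\hat z)$, and $cut_i(y,a)$ by $eval_1(0,cut_i(\hat y,a))$. Each costs three queries. The points needed for the output have all been marked in the process.
\end{proof}

\subsection{Removing the order of the players}

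Instead of running an algorithm once for each order of the players, we run it once and determine the order as we go. Every query is put to everybody, and the players are kept sorted by their answers.

\medskip
\noindent\texttt{Sort and Divide}\\
\textsf{Inputs:} A profile $\um$, an envy-free algorithm $f$.\\
\textsf{Output:} A division of $X$.
\begin{enumerate}
\item Give each player $k$ an empty list $L_k$, and start $f$.
\item Whenever $f$ addresses a query to its $i$-th player:
\begin{enumerate}
\item put this query to every player $k$, and append the answer to $L_k$;
\item sort the lists lexicographically, and pass to $f$ the last entry of the $i$-th list.
\end{enumerate}
\item When $f$ returns $(Y_1,\ldots,Y_n)$, choose $\pi\in\mathfrak S_n$ with $L_{\pi(1)}\leq\ldots\leq L_{\pi(n)}$, and give $Y_i$ to player $\pi(i)$.
\end{enumerate}

\begin{Prop}\label{prop:sym}
If $f$ uses at most $N$ queries, then \texttt{Sort and Divide} uses at most $nN$ queries. It is symmetric and envy-free, and it is ruler-free if $f$ is.
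\end{Prop}

\begin{proof}
At any stage the lists have equal length, and a permutation $\pi$ which sorts them also sorts their prefixes of any given length. Hence all the answers passed to $f$ so far are those of the profile $\um^\pi$. It follows that $f$ stops after at most $N$ queries, and that its output is envy-free for $\um^\pi$, where $\pi$ is the permutation of Step~3. Therefore player $k$ obtains the value $\max_j\mu_k(Y_j)$.

By induction, the queries of $f$ and the sorted sequence of lists do not depend on the order of the input. Neither does $(Y_1,\ldots,Y_n)$, and this proves symmetry. Finally, sorting only compares values with values and points with points.
\end{proof}

Let $g$ be \texttt{Sort and Divide} applied to the algorithm of Lemma~\ref{lem:ruler}. We shall run $g$ on subintervals, in either direction. Let $a\neq b$, let $I$ be the interval with endpoints $a$ and $b$, and let $\varphi:X\to I$ be a homeomorphism with $\varphi(0)=a$. Apply $g$ to the measures $A\mapsto\mu_i(\varphi(A))/\mu_i(I)$, and carry the result to $I$ by $\varphi$. Since $g$ is ruler-free, this envy-free division of $I$ does not depend on $\varphi$. We denote it by $g(a,b)$, and we write $v_i(a,b;\um)$ for the $\mu_i$-measure of the share of player $i$. Replacing $\varphi$ by $h\circ\varphi$ gives the first of the following identities, and Proposition~\ref{prop:sym} gives the second:
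\begin{equation}\label{eq:v}
v_i\big(h(a),h(b);h_*\um\big)=v_i(a,b;\um),\qquad
v_i(a,b;\um^\sigma)=v_{\sigma(i)}(a,b;\um).
\end{equation}
Here $h$ is any homeomorphism of $X$. A piece of value $t\le F_i(x)$ to the left of a point $x$ is marked by $cut_i(0,eval_i(0,x)-t)$. So in both directions $g(a,b)$ is computed without a ruler, with $\bigO(nT(n))$ queries.

\subsection{Removing the orientation of the cake}

The idea is to find a point $c$ on which two mediators facing each other across the table would agree, and to work from both ends of the cake towards $c$.

Suppose that every element of $G$ has an odd cycle. Then no $\sigma\in G$ maps a set of players onto its complement, since membership in this set would alternate along each cycle. If $n$ is even, complementation therefore pairs off the $G$-orbits of sets of $n/2$ players, and no orbit is paired with itself. As in \cite{Isbell}, we choose one orbit in each pair. Their union is a $G$-invariant family $\mathcal W$ which contains exactly one of any two complementary sets of size $n/2$. For odd $n$ this family is not needed.

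\medskip
\noindent\texttt{From Both Ends}\\
\textsf{Input:} A profile $\um$.\\
\textsf{Output:} A division of $X$.
\begin{enumerate}
\item Ask for $m_i:=cut_i(0,1/2)$, and sort these points as $m_{(1)}\leq\ldots\leq m_{(n)}$.
\item If $n$ is odd, set $c:=m_{((n+1)/2)}$.
\item If $n$ is even, set $a:=m_{(n/2)}$, $b:=m_{(n/2+1)}$ and $L:=\{i\mid m_i\leq a\}$.\\
If $a=b$ or $L\in\mathcal W$, set $c:=a$. Otherwise set $c:=b$.
\item Give each player his or her shares in $g(0,c)$ and $g(1,c)$.
\end{enumerate}

\begin{Prop}\label{prop:ends}
If every element of $G$ has an odd cycle, then \texttt{From Both Ends} is ruler-free, $G$-symmetric, neutral and envy-free, and it uses $\bigO(nT(n))$ queries.
\end{Prop}

\begin{proof}
We have $0<c<1$, and the union of envy-free divisions of $[0,c]$ and $[c,1]$ is envy-free. Only the two invariance properties need an argument.

Replacing $\um$ by $\um^\sigma$ with $\sigma\in G$ leaves the sorted points unchanged and replaces $L$ by $\sigma^{-1}(L)$. So $c$ is unchanged, and \eqref{eq:v} gives $G$-symmetry.

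Replacing $\um$ by $h_*\um$ replaces $m_i$ by $h(m_i)$. It replaces $c$ by $h(c)$: this is immediate unless $h$ is decreasing, $n$ is even and $a<b$, and in that case $(a,b)$ becomes $(h(b),h(a))$ while $L$ becomes its complement. Since $h$ fixes or exchanges $0$ and $1$, \eqref{eq:v} gives
\begin{align*}
u_i(h_*\um)&=v_i\big(h(0),h(c);h_*\um\big)+v_i\big(h(1),h(c);h_*\um\big)\\
&=v_i(0,c;\um)+v_i(1,c;\um)=u_i(\um).\qedhere
\end{align*}
\end{proof}

\begin{Rem}\label{rem:rule}
For every $n$, we could define $c$ by $\sum_iF_i(c)=n/2$. The same proof then gives a symmetric, neutral and envy-free map from profiles to divisions. The obstruction for even $n$ thus comes from the finiteness of the number of queries. Likewise, a mediator with a ruler can take $c=1/2$. For every $n$, this gives a symmetric envy-free algorithm whose values are invariant under $\rho$. They depend, however, on the way lengths are measured.
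\end{Rem}

\begin{Rem}
If $G$ is transitive, a $G$-symmetric algorithm still has no privileged position. Proposition~\ref{prop:ends} allows this for $n=6$, with $G=\mathrm{PSL}_2(\mathbb F_5)$ acting on the projective line: an element of this group either has odd order or is an involution with two fixed points. By Theorem~\ref{thm:group}, it is impossible when $n$ is a power of $2$. Indeed, a Sylow $2$-subgroup of $G$ is then transitive, so it contains an element without fixed points, and all the cycles of this element are even.
\end{Rem}

\subsection{An approximately neutral algorithm}

For even $n$, we can treat the two middle marks alike and shrink the gap between them.

\medskip
\noindent\texttt{Almost From Both Ends}\\
\textsf{Inputs:} A profile $\um$ with $n$ even, a number $0<\eps<1$.\\
\textsf{Output:} A division of $X$.
\begin{enumerate}
\item Set $a:=0$, $b:=1$.
\item Repeat $\lceil\log_2(1/\eps)\rceil$ times, stopping if $a=b$: ask each player to mark the point which halves $[a,b]$ for his or her measure, and replace $a\leq b$ by the two middle marks.
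\item Give each player his or her shares in $g(0,a)$, in $g(1,b)$ and, if $a<b$, in $g(a,b)$.
\end{enumerate}

\begin{Prop}\label{prop:almost}
This algorithm is symmetric, $\eps$-neutral and envy-free, and it uses $\bigO\big(nT(n)+n\log(1/\eps)\big)$ queries.
\end{Prop}

\begin{proof}
Each round costs $2n$ queries and ignores the order of the players. Symmetry, envy-freeness and invariance under increasing homeomorphisms follow as before. No mark lies strictly between the two middle ones, so each round at least halves $\mu_i([a,b])$ for every $i$. At the end $\mu_i([a,b])\leq\eps$.

A decreasing homeomorphism $h$ replaces $(a,b)$ by $(h(b),h(a))$. By \eqref{eq:v}, the difference $u_i(h_*\um)-u_i(\um)$ is zero if $a=b$, and is $v_i(b,a;\um)-v_i(a,b;\um)$ otherwise. Both terms lie in $[0,\eps]$.
\end{proof}

\section{An even number of players}\label{sec:even}

In this section $\sigma$ is a permutation whose cycles are all even. Taking every second player along each cycle gives a set $A$ of $n/2$ players such that $\sigma(A)$ is the complement of $A$.

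\subsection{Mirror profiles}

Let $r$ be a decreasing homeomorphism of $X$ with $r\circ r=\mathrm{id}$, and let $\lambda$ be the Lebesgue measure. In the \emph{mirror profile} $\um_r$, the players of $A$ have the measure $\lambda$ and the others have the measure $r_*\lambda$. Thus $r_*\um_r=\um_r^\sigma$. If a division gives the set $Y$ to the players of $A$, then
\begin{equation}\label{eq:D}
\sum_{i\in A}\mu_i(X_i)-\sum_{i\notin A}\mu_i(X_i)=D(Y),\quad\text{where } D(Y)=\lambda(Y)+\lambda(r(Y))-1.
\end{equation}
Symmetry under $\sigma$ and neutrality will force $D(Y)=0$. We prevent this with an adversary which builds $r$ during the run.

To \emph{probe} a point $x$ is to ask for $r(x)$. For a player outside $A$,
$$eval_i(x,y)=r(x)-r(y),\qquad cut_i(x,a)=r\big(\max(0,r(x)-a)\big),$$
so a query is answered with two probes. A query to a player of $A$ is answered according to $\lambda$, and its two points are then probed as well.

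The adversary keeps a finite set $P$, initially $\{0,1\}$, and a decreasing involution of $P$ without fixed point. The current map $r$ is the extension of this involution which is affine on each cell. It maps one cell, the \emph{central} one, onto itself, and it exchanges the other cells in pairs.

Probes of points of $P$ change nothing, and we do not count them. Suppose that the $t$-th new probe is at a point $x$ inside a cell $I$. Let $e$ be an endpoint of $I$ nearest to $x$, and set
$$\ell=\lambda(I),\qquad \ell'=\lambda(r(I)),\qquad p_t=|x-e|\leq\ell/2.$$
The adversary chooses a number $q_t$, declares $r(x)$ to be the point of $r(I)$ at distance $q_t$ from $r(e)$, and adds $x$ and $r(x)$ to $P$. The choice is \emph{admissible} if $0<q_t<\ell'$ and, when $I$ is central, $p_t+q_t<\ell$. It then gives again a decreasing involution of $P$ without fixed point, and all the earlier answers remain true. We set $a_t=p_t+q_t$.

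\begin{Lem}\label{lem:sums}
After $t$ new probes, for every union of cells $Y$ there are $d_1,\ldots,d_t\in\{-2,\ldots,2\}$ such that
$$|D(Y)|=|1+d_1a_1+\cdots+d_ta_t|.$$
\end{Lem}

\begin{proof}
Set $s_I=1$ if the cell $I$ lies in $Y$, and $s_I=-1$ otherwise. Then
$$D(Y)=\frac12\sum_I s_I\big(\lambda(I)+\lambda(r(I))\big)=\sum_O c_O\lambda(O),$$
where $O$ runs over the sets $I\cup r(I)$. The coefficient $c_O=(s_I+s_{r(I)})/2$ lies in $\{-1,0,1\}$, and it is not zero for the central cell.

We show by induction that every sum with these two properties equals $\pm1+\sum_k d_ka_k$ with $|d_k|\leq2$. For $t=0$ there is only the central cell, of length $1$. The $t$-th probe splits one set $O$ into a pair of non-central cells of total length $a_t$, and a remainder which is central exactly when $O$ was. If their coefficients are $c'$ and $c$ respectively, they contribute $c\,\lambda(O)+(c'-c)a_t$. This completes the induction.
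\end{proof}

The central cell, which is its own mirror image and goes to one side only, is responsible for the constant term $1$.

\subsection{There is no exact algorithm}

The number of queries of an algorithm need not be bounded, so we must make sure that an adversary does not keep it running forever.

\begin{Lem}\label{lem:stop}
Let an adversary answer the queries of an algorithm. Suppose that there is $K\geq1$ such that, at every stage, the answers given so far are those of some profile with densities in $[1/K,K]$. Then the algorithm stops.
\end{Lem}

\begin{proof}
Otherwise, take such a profile for each stage. By the Arzel\`a-Ascoli theorem, their distribution functions converge uniformly along a subsequence. The limits $F_i$ have difference quotients in $[1/K,K]$, so they define a profile. Each answer is an equation $F_i(y)-F_i(x)=a$ or $F_i(y)=\min(1,F_i(x)+a)$, which passes to the limit. The algorithm would not stop on this profile.
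\end{proof}

\begin{Prop}\label{prop:even}
If $G$ contains a permutation $\sigma$ whose cycles are all even, then no algorithm is $G$-symmetric and neutral.
\end{Prop}

\begin{proof}
The adversary keeps all the slopes of $r$ in the open interval $(-2,-1/2)$. At the $t$-th new probe, every $q_t$ slightly smaller than $p_t\ell'/\ell$ is admissible and preserves this property. Among these uncountably many values, it picks one for which $1,a_1,\ldots,a_t$ remain linearly independent over $\QQ$.

By Lemma~\ref{lem:stop}, the algorithm stops. We then probe all the endpoints of its output in the same way, and we let $r$ be the final involution. The run is the run of the algorithm on $\um_r$, and the set $Y$ given to $A$ is a union of cells. By Lemma~\ref{lem:sums}, $D(Y)\neq0$. But a neutral and $G$-symmetric algorithm satisfies
$$u_i(\um_r)=u_i(r_*\um_r)=u_i(\um_r^\sigma)=u_{\sigma(i)}(\um_r).$$
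Summing over $i\in A$ and using \eqref{eq:D} gives $D(Y)=0$.
\end{proof}

Propositions~\ref{prop:ends} and~\ref{prop:even} prove Theorem~\ref{thm:group}, and hence Theorem~\ref{thm:main}.

\subsection{A lower bound in the approximate setting}

We now need the sums of Lemma~\ref{lem:sums} to stay away from zero. The difficulty is that $q_t$ has little room when $r(I)$ is much shorter than $I$. We set aside the scales at which this can happen, and show that there are few of them.

\begin{Lem}\label{lem:margin}
The adversary can make admissible choices such that, for all $t$ and all $d\in\{-2,\ldots,2\}^t$,
$$|1+d_1a_1+\cdots+d_ta_t|\geq2^{-14t}.$$
\end{Lem}

\begin{proof}
At the $t$-th new probe, set $w=\min(p_t,\ell'/2)$ and $m=\min(\ell,\ell')$. Every $q_t\in(w/2,w)$ is admissible, and the adversary will choose in this interval.

\smallskip
\emph{The scales set aside.} For $E\subset(0,\infty)$ write $\Lambda(E)=\int_E ds/s$. Set $E_0=\emptyset$ and
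$$E_t=E_{t-1}\cup[w/2,\,8p_t]\cup[m/2,\,m].$$
This set does not depend on $q_t$. By induction, for each non-central cell $J$ present after $t$ probes, $E_t$ contains the closed interval with endpoints $\lambda(J)$ and $\lambda(r(J))$. Indeed, the lengths $p_t$ and $q_t$ of the new pair lie in $[w/2,8p_t]$. If $I$ is not central, the remaining lengths $\ell-p_t$ and $\ell'-q_t$ lie in $[m/2,\max(\ell,\ell')]$, which is contained in $E_t$.

If $w=p_t$, then $\Lambda([w/2,8p_t])=\ln16$. Otherwise $\ell'<2p_t\leq\ell$, so $I$ is not central and $[\ell',\ell]\subset E_{t-1}$, while $[w/2,8p_t]\subset[\ell'/4,4\ell]$. In both cases this interval adds at most $\ln16$ to $\Lambda(E_{t-1})$. Hence
\begin{equation}\label{eq:E}
\Lambda(E_t)\leq t\ln32.
\end{equation}

\smallskip
\emph{The potential.} For $s\neq0$ set
$$\psi_t(s)=\exp\Big(\tfrac12\Lambda\big([|s|,1]\setminus E_t\big)\Big),$$
the interval being empty if $|s|>1$, and set $\psi_t(0)=+\infty$. Then $\psi_t\leq\psi_{t-1}$. The function $\psi_t$ is non-increasing in $|s|$ and constant on $[w,8p_t]$, and for non-zero $s,s'$,
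\begin{equation}\label{eq:psi}
\psi_t(s')\leq\psi_t(s)\max\big(1,\sqrt{|s|/|s'|}\big).
\end{equation}
Let $\Phi_t$ be the sum of $\psi_t(1+d_1a_1+\cdots+d_ta_t)$ over all $d\in\{-2,\ldots,2\}^t$. We have $\Phi_0=1$, and we show by induction that the adversary can keep $\Phi_t\leq21^t$.

Let $S$ be one of the sums at stage $t-1$. It is not zero because $\Phi_{t-1}$ is finite. Let $S'=S+d_ta_t$ with $d_t\neq0$, and draw $q_t$ uniformly from $(w/2,w)$. If $|S|\geq8p_t$, then $|d_ta_t|\leq4p_t\leq|S|/2$, so $\psi_t(S')\leq\sqrt2\,\psi_t(S)$ by \eqref{eq:psi}. If $|S|<8p_t$, then $\psi_t(w)=\psi_t(8p_t)\leq\psi_t(S)$, so \eqref{eq:psi} gives
$$\psi_t(S')\leq\psi_t(S)\big(1+\sqrt{w/|S'|}\big).$$
Now $S'$ is uniform on an interval of length $L\geq w/2$. The mean of $|S'|^{-1/2}$ is largest when this interval is centred at $0$, so it is at most $2\sqrt{2/L}\leq4/\sqrt w$. In both cases the mean of $\psi_t(S')$ is at most $5\psi_{t-1}(S)$. Adding the term $d_t=0$ to the four others, the mean of $\Phi_t$ is at most $21\Phi_{t-1}$. The adversary takes a value of $q_t$ with $\Phi_t\leq21\Phi_{t-1}$.

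Finally, let $S$ be a sum at stage $t$ with $|S|\leq1$. By \eqref{eq:E},
$$\ln(1/|S|)\leq2\ln\psi_t(S)+\Lambda(E_t)\leq t\ln(21^2\cdot32)\leq14\,t\ln2.\qedhere$$
\end{proof}

\begin{Prop}\label{prop:lower}
If $n$ is even and a symmetric $\eps$-neutral algorithm always uses at most $N$ queries, then $n\eps/2\geq2^{-28N}$.
\end{Prop}

\begin{proof}
Use the adversary of Lemma~\ref{lem:margin}. Its answers are at every stage those of a profile, so the algorithm stops after at most $N$ queries, and hence at most $2N$ probes. Let $P$ and $r$ be the final data, and let $\overline Y$ be the set given to $A$ by the rounding of the output along $P$. By Lemmas~\ref{lem:sums} and~\ref{lem:margin}, $|D(\overline Y)|\geq2^{-28N}$.

Let $\eta>0$, take $h$ as in Lemma~\ref{lem:round}, and set $\underline\nu=h_*\um_r$. The homeomorphism $h\circ r\circ h^{-1}$ carries $\underline\nu$ to $\underline\nu^\sigma$, so $|u_i(\underline\nu)-u_{\sigma(i)}(\underline\nu)|\leq\eps$ for all $i$. Summing over $i\in A$ and using \eqref{eq:D} gives $|D(\overline Y)|\leq n\eps/2+n\eta$. We let $\eta$ tend to $0$.
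\end{proof}

Propositions~\ref{prop:almost} and~\ref{prop:lower} prove Theorem~\ref{thm:approx}.

\section{Connected pieces and pies}\label{sec:other}

\subsection{Connected pieces for three players}

Suppose that each of three players marks a point, and that the marks are not all equal. The \emph{distinguished} player is the middle one if the marks are distinct, and the one who is alone otherwise. This choice does not depend on the order of the players or on the orientation of the cake.

\medskip
\noindent\texttt{Three Intervals}\\
\textsf{Input:} A profile $[\mu_1,\mu_2,\mu_3]$.\\
\textsf{Output:} A division of $X$ into three intervals.
\begin{enumerate}
\item Ask for $x_i:=cut_i(0,1/3)$ and $y_i:=cut_i(0,2/3)$. If the $x_i$ are all equal and the $y_i$ are all equal, cut at these two points, give one interval to each player and stop.
\item Otherwise, at least one of the triples $(x_i)$, $(y_i)$ distinguishes a player. If only one player is obtained in this way, call this player $s$. If two different players are obtained, let $s$ be the third.
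\item For each of the six orders of the players, let those before $s$ take successive intervals worth exactly $1/3$ to them, starting from $0$. Let those after $s$ do the same starting from $1$, the last player first. Discard the order if these intervals do not exist or overlap. Otherwise $s$ takes the remaining interval.
\item Among these divisions, return one which is best for $s$.
\end{enumerate}

\begin{Prop}\label{prop:three}
\texttt{Three Intervals} is proportional, symmetric and neutral.
\end{Prop}

\begin{proof}
If the algorithm stops in Step~1, all the values are $1/3$, and this case is stable under permutations and homeomorphisms. Suppose that it goes on. There exists a proportional division into intervals, for instance by the last diminisher procedure \cite{Steinhaus}. With the order of this division, Step~3 leaves to $s$ an interval containing his or her original one. So the values are $1/3$ for the two other players and at least $1/3$ for $s$.

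A decreasing homeomorphism exchanges the roles of the two triples, which Step~2 treats alike. So the same player $s$ is selected after any permutation or homeomorphism. These operations only permute the six candidates of Step~3, and leave the best value for $s$ unchanged.
\end{proof}

\subsection{Connected pieces for five players or more}

We use two players who are mirror images of each other and who care mostly about the middle of the cake. The other players are identical. There is an odd number of them, so they cannot be placed evenly on the two sides.

\begin{Prop}\label{prop:five}
Let $n\geq5$ be odd. No symmetric proportional algorithm with connected pieces satisfies $u_i(\rho_*\um)=u_i(\um)$ for all $i$ and $\um$.
\end{Prop}

\begin{proof}
Suppose that there is such an algorithm. Give player $1$ a distribution function $F$, player $2$ the function $\widetilde F(x)=1-F(1-x)$, and all the others the Lebesgue measure. The reflection exchanges the first two measures, so
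\begin{equation}\label{eq:equal}
u_1=u_2\qquad\text{and}\qquad u_3=\cdots=u_n.
\end{equation}

\emph{The adversary.} Set $\delta=1/(4n)$ and $W=[1/2-\delta,1/2+\delta]$. The adversary fixes $F$ on a finite set stable under $\rho$, and interpolates affinely. It starts with the \emph{initial} points $0,\,1/2-\delta,\,1/2,\,1/2+\delta,\,1$ and the values $0,\,\delta,\,1/2,\,1-\delta,\,1$. Choose $K$ such that the slopes lie in $(1/K,K)$.

A query to player $1$ or $2$ amounts to two requests for a value of $F$ or of $F^{-1}$. A request not settled by the points already fixed creates a pair $\{x,1-x\}$ of two distinct points, with three numbers $x$, $F(x)$, $F(1-x)$. One of them is prescribed by the request. Let $V$ be the $\QQ$-vector space spanned by $1$ and the numbers of the earlier pairs. The adversary starts from the numbers given by the current interpolation. It moves the two non-prescribed ones slightly, keeping the slopes in $(1/K,K)$, so that they become linearly independent over $\QQ$ modulo the span of $V$ and the prescribed number. For either point $x$ of the new pair, it follows that:
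\begin{itemize}
\item[(a)] if $x\in V$, then $F(x)$ and $F(1-x)$ are linearly independent modulo $V$;
\item[(b)] $F(x)-F(1-x)\notin V$.
\end{itemize}
For (a), note that $x\in V$ is possible only if the position was the prescribed number. Both properties also hold for $\widetilde F$. By Lemma~\ref{lem:stop} the algorithm stops. We request $F$ at all the endpoints of its output, and we take the final profile.

\smallskip
\emph{The shape of the output.} Players $1$ and $2$ value the complement of $W$ at $2\delta<1/n$, so both of their intervals meet $W$. Every other interval has length at least $1/n>2\delta$ and cannot lie between them. They are therefore adjacent, say $[x,z]$ and $[z,1-y]$ with $x<z<1-y$. Exchanging $F$ and $\widetilde F$ if necessary, we assume that player $1$ has $[x,z]$. Then $u_1=u_2$ reads
\begin{equation}\label{eq:F}
F(z)+F(y)=F(x)+F(1-z).
\end{equation}
If $j$ players are on the left of $x$ and $k$ on the right of $1-y$, then $x=ju_3$ and $y=ku_3$ by \eqref{eq:equal}. Since $x,y\leq1/2+\delta<(n-2)/n$, both $j$ and $k$ are positive. Since $j+k=n-2$ is odd, $|x-y|\geq1/n>2\delta$. Thus one of $x,y$ lies in $(0,1/2-\delta)$ and is not initial. Moreover $x\neq y$ and $x+y<1$, so $x$ and $y$ are not in the same pair.

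\smallskip
\emph{The contradiction.} Consider the last pair created among those containing $x$, $y$ or $z$, and the space $V$ at its creation. Each term of \eqref{eq:F} is the value of $F$ at a point of this pair, or else belongs to $V$.

Suppose that the pair contains $x$. Then $y\in V$, hence $x=jy/k\in V$. The term $F(x)$ occurs on the right of \eqref{eq:F} and not on the left, because $z\neq x$ and $y\neq x$. This contradicts (a). If the pair contains $y$, the same argument applies, because $x\neq y$ and $1-z\neq y$. If it contains neither, then it is $\{z,1-z\}$, and \eqref{eq:F} contradicts (b).
\end{proof}

Theorem~\ref{thm:connected} follows from Propositions~\ref{prop:even}, \ref{prop:three} and~\ref{prop:five}.

\subsection{The first cut in a pie always matters}

An algorithm for the pie is an algorithm for $X$, the point $0$ being the place where the mediator opens the pie. Nothing is lost in this description, because a query on an arc through $0$ can be replaced by two ordinary queries. Write $R_\theta$ for the rotation by $\theta$. The assumption of Theorem~\ref{thm:pie} is that $u_i((R_\theta)_*\um)=u_i(\um)$ for all $i$, $\theta$ and $\um$.

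The values on $\um$ are determined by finitely many facts about $\um$. Our adversary hides a rotated copy of these facts between the points that the algorithm looks at. The algorithm is then bound to reproduce the same values exactly, although all the answers it sees are generic.

\begin{proof}[Proof of Theorem~\ref{thm:pie}]
Fix a profile $\um$. Extend each $F_i$ to $\RR$ by $F_i(x+1)=F_i(x)+1$, and call
$$\gamma(x)=\big(x,F_1(x),\ldots,F_n(x)\big)\in\RR^{n+1}$$
the \emph{curve} of $\um$. The coordinates are numbered from $0$ to $n$, and we write $\mathbf 1=(1,\ldots,1)$. Let $P$ consist of $0$, $1$ and all the points in the queries, answers and output of the run on $\um$. Set $C=\gamma(P+\ZZ)$.

Suppose that the curve of a profile $\underline\nu$ contains a translate $C+\tau$, with $\tau\in\RR^{n+1}$. Then the distribution functions of $(R_{-\tau_0})_*\underline\nu$ agree with those of $\um$ on $P$. These two profiles have the same run and the same values, and so
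\begin{equation}\label{eq:same}
u_i(\underline\nu)=u_i(\um)\quad\text{for all } i.
\end{equation}

\emph{The adversary.} It keeps a vector $\tau$ and a set $Q\subset\RR^{n+1}$ of \emph{revealed} points, which is invariant under $\ZZ\mathbf 1$ and finite modulo $\ZZ\mathbf 1$. They satisfy:
\begin{itemize}
\item[($\star$)] $Q$ and $C+\tau$ are disjoint, and their union is the set of vertices of a polygonal line along which coordinate $0$ increases strictly and all the other coordinates have slopes in $(1/K,K)$.
\end{itemize}
Initially $Q=\ZZ\mathbf 1$ and $\tau=-\gamma(x_0)$ for some $x_0\notin P+\ZZ$. All the vertices then lie on a translate of $\gamma$, so ($\star$) holds for some $K$, which we fix. The polygonal line is the curve of a profile. Condition ($\star$) is given by finitely many strict inequalities, so it survives small changes of $\tau$.

A \emph{probe} $(k,y)$ asks for the point of the curve whose $k$-th coordinate is $y$. Two probes answer a query. If a point of $Q$ has $k$-th coordinate $y$, the adversary returns it. Otherwise it first moves $\tau$ slightly, so that no point of $C+\tau$ has $k$-th coordinate $y$. The required point then lies in the interior of an edge. The adversary moves its other coordinates slightly, so that none of them belongs to the $\QQ$-vector space spanned by $u_1(\um),\ldots,u_n(\um)$ and the coordinates of the points of $Q$. It returns this point and adds it to $Q$, together with its translates under $\ZZ\mathbf 1$. If the moves are small enough, ($\star$) still holds.

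By Lemma~\ref{lem:stop}, the algorithm stops with some division $(X_i)$. We make the probe $(0,x)$ for each endpoint $x$ of this division, and we let $\underline\nu$ be the profile of the final polygonal line. By \eqref{eq:same}, $\nu_i(X_i)=u_i(\um)$ for all $i$.

\smallskip
\emph{Conclusion.} Suppose that the owner changes at some point of $(0,1)$. Among these points let $x$ be the last one revealed, say by a probe on coordinate $k$. At least one of the two players who meet at $x$, say $i$, is different from $k$. Then $u_i(\um)=\nu_i(X_i)$ is the sum of $\pm\nu_i([0,x])$ and an integer combination of coordinates of points revealed earlier. This contradicts the choice of the coordinate $\nu_i([0,x])$.

So a single player $i$ receives everything on $\underline\nu$. Hence $u_i(\um)=1$. As $\mu_i$ has full support, this player receives the whole pie on $\um$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

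The order of the players can be removed from an envy-free algorithm at the cost of a factor $n$. The coordinate on the cake, including its orientation, can be removed at the same time exactly when $n$ is odd. We end with three questions that our arguments leave open.

For even $n$, throwing away the middle interval in \texttt{Almost From Both Ends} gives an exactly symmetric, neutral and envy-free procedure which wastes at most $\eps$ for each player. It guarantees the value $(1-\eps)/n$. If waste is allowed, can one guarantee $1/n$ with the same three properties and a number of queries bounded in terms of $n$?

Proposition~\ref{prop:five} uses the parity of $n-2$. For which even $n$ is there a symmetric proportional algorithm with connected pieces whose values are invariant under $\rho$ alone? By Theorem~\ref{thm:main}, such an algorithm has to use a ruler.

Finally, Proposition~\ref{prop:sym} shows that the optimal query complexities of envy-free division and of symmetric envy-free division differ by a factor of at most $n$. Are they of the same order?

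\end{document}
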